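# The exact worst-case exponent of hardest-first ordering for Gaussian orthant probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential Monte Carlo (SMC) estimators of Gaussian orthant probabilities insert the constraints one at a time, and the usual advice is to insert the least likely one first. We determine what this advice achieves in the worst case when the conditional probabilities it needs are known exactly. Consider $d$-dimensional problems whose thresholds are bounded above and whose correlation matrix has smallest eigenvalue at least $\lambda\in(0,1)$, and let

$$\alpha(\lambda)=\frac{2(1-\sqrt\lambda)}{2-\sqrt\lambda}.$$

With ideal moves, $\exp(O(d^{\alpha(\lambda)}\log d))$ particles always suffice. For every $\alpha'<\alpha(\lambda)$ there are such problems on which $\exp(d^{\alpha'})$ particles underestimate the probability by a stretched exponential factor. This holds for every properly weighted sampler that does not look at future constraints, whatever its moves. The plug-in version of the ordering, which is the one used in practice, can force $\exp(\Omega(d))$ particles on these samplers.

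## 1 Introduction

Orthant probabilities are the likelihoods of multivariate probit models, of ranking models and of censored Gaussian processes, and their dimension grows with the data. The quantity to compute is

$$Z=\mathbb P(X_1\ge a_1,\dots,X_d\ge a_d),\qquad X\sim\mathcal N(0,\Sigma),\tag{1}$$

where, after rescaling, $\Sigma$ is a correlation matrix.

The classical estimator is the Geweke–Hajivassiliou–Keane (GHK) simulator, also due to Genz [1992]. Ridgway [2014] shows that a normalized second moment of its weights diverges for an autoregressive process. He adds resampling and MCMC moves, and the resulting SMC sampler is stable in his experiments up to dimension 180. It relies on an ordering of the variables taken from Gibson et al. [1994], which puts the hardest constraint first. The conditional probabilities that define "hardest" are unknown, so they are approximated by plugging in truncated means. The same ordering is a standard preprocessing step elsewhere [Genz and Bretz, 2009; Botev, 2017; Cao and Katzfuss, 2023].

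To our knowledge the support for this ordering is empirical. Finite sample results for SMC [Marion et al., 2023; Le Fay et al., 2026] assume a bound on the discrepancy between consecutive targets, which is exactly what the ordering should provide. General results on weight collapse [Bengtsson et al., 2008; Chatterjee and Diaconis, 2018] take the proposal and the target as given. The closest work in spirit is that of Das and Kempe [2011], who control greedy variable selection in regression through the smallest eigenvalue of the correlation matrix.

We ask how far Ridgway's algorithm can be improved by perfecting its two approximate ingredients, the ordering and the moves. Suppose that $\Sigma\succeq\lambda I$ and that the $a_i$ are bounded above. With ideal moves and the plug-in ordering, the worst-case number of particles is exponential in $d$. Exact conditional probabilities lower the power of $d$ in the exponent from $1$ to $\alpha(\lambda)$, and no further. For instance $\alpha(1/4)=2/3$ and $\alpha(4/9)=1/2$. The lower bound concerns this family of methods and not the integral itself, which can be approximated in polynomial time [Lovász and Vempala, 2006].

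Section 2 reviews the sampler. Section 3 states the main result and the upper bound. Section 4 constructs the extremal example, and Section 5 turns it into a lower bound on the number of particles. Section 6 treats the plug-in ordering and Section 7 concludes. Detailed proofs are in the appendices.

**Notations.** We write $i:j=\{i,\dots,j\}$ and $x_{<i}=(x_1,\dots,x_{i-1})$. Inequalities between vectors are componentwise, and $\Phi$ is the standard Gaussian cdf. For a set $S$ of constraints, $\pi_S$ and $\mathbb E_S$ denote probability and expectation given that they all hold. The *cost* and the *deficit* of a constraint $i\notin S$ are

$$\Delta(i|S)=-\log\pi_S(X_i\ge a_i),\qquad v(i|S)=a_i-\mathbb E_SX_i .$$

For $\lambda\in(0,1)$ and $A\ge0$, $\mathcal P(d,\lambda,A)$ is the class of problems (1) of dimension at most $d$ with $\Sigma\succeq\lambda I$ and $\max_i a_i\le A$.

## 2 The SMC sampler

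### 2.1 Algorithm

Once the variables are ordered, the sampler can be written as follows.

> **Algorithm 1.** Set $W^m=1/M$ for $m\in1:M$. For $t\in1:d$:
>
> 1. Optionally, if $t>1$, resample the particles by an unbiased scheme and give each the average weight. Then move them with a kernel that leaves $\pi_{1:t-1}$ invariant.
> 2. Multiply $W^m$ by $\mathbb P(X_t\ge a_t\mid X_{<t}=X^m_{<t})$.
> 3. Draw $X_t^m$ from the law of $X_t$ given $X_{<t}=X^m_{<t}$ and $X_t\ge a_t$.
>
> Return $\hat Z=\sum_mW^m$.

Omitting step 1 gives GHK. We say that the moves are *ideal* if step 1 is always performed and returns independent exact draws from $\pi_{1:t-1}$.

Our lower bounds hold for a wider class. An *online sampler* with $M$ particles produces pairs $(W^m,X^m_{<d})_{m\in 1:M}$, with $W^m\ge0$, that have two properties. First, their joint law does not depend on $a_d$ or on the last row of $\Sigma$. Second, they are properly weighted:

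$$\mathbb E\sum_mW^mf(X^m_{<d})=\mathbb E\big[f(X_{<d})\mathbf 1\{X_{<d}\ge a_{<d}\}\big]\quad\text{for all measurable }f\ge0.\tag{2}$$

The sampler returns $\hat Z=\sum_mW^m\,\mathbb P(X_d\ge a_d\mid X_{<d}=X^m_{<d})$.

By induction on $t$, Algorithm 1 is an online sampler whenever each kernel is a fixed function of the constraints already inserted. Resampling may be triggered by the effective sample size. This covers the Gibbs, block Gibbs, Hamiltonian and overrelaxed moves of Ridgway [2014], repeated any prescribed number of times. Kernels tuned on the current particles are covered only if (2) still holds.

### 2.2 Variable ordering

Let $S$ be the set of constraints inserted so far. The *hardest-first ordering* next inserts the $i\notin S$ that maximizes $\Delta(i|S)$.

The *plug-in ordering* keeps a point $\bar x_S$ and inserts the $i$ that minimizes $\mathbb P(X_i\ge a_i\mid X_S=\bar x_S)$. It then sets $\bar x_i=\mathbb E[X_i\mid X_S=\bar x_S,\,X_i\ge a_i]$.

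Ties go to the smallest index. For any ordering we write $\Delta_t$ for the cost of step $t$, so that $\sum_t\Delta_t=-\log Z$.

## 3 The hardest-first ordering

### 3.1 Main result

**Theorem 3.1.** *Let $\lambda\in(0,1)$ and $\alpha=\alpha(\lambda)$, and use the hardest-first ordering.*

*(i) There is $C=C(\lambda)$ such that the following holds for all $d\ge2$, $A\ge0$, $\epsilon\in(0,1]$ and all problems in $\mathcal P(d,\lambda,A)$. Algorithm 1 with ideal moves satisfies $\operatorname{Var}(\hat Z/Z)\le\epsilon^2$ as soon as*

$$M\ge\epsilon^{-2}\exp\big(Cd^\alpha(A^2+\log d)\big).$$

*(ii) For every $\alpha'\in(0,\alpha)$ there is $A=A(\lambda,\alpha')$ such that the following holds for all large $d$. For every online sampler with $M\le\exp(d^{\alpha'})$ particles, there is a problem in $\mathcal P(d,\lambda,A)$ on which*

$$\mathbb P\big(\hat Z\le e^{-d^{\alpha'}}Z\big)\ge1-e^{-d^{\alpha'}}.$$

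### 3.2 Upper bound

Part (i) follows from a bound on the cost of a single step.

**Proposition 3.2.** *For $d\ge2$ and every problem in $\mathcal P(d,\lambda,A)$, the hardest-first ordering satisfies $\max_t\Delta_t\le C(\lambda)\,d^{\alpha(\lambda)}(A^2+\log d)$.*

**Proof.** See Appendix B. $\square$

With ideal moves, $\hat Z$ is a product of independent factors. The $t$-th factor is an average of $M$ independent variables in $[0,1]$ with mean $e^{-\Delta_t}$. Hence

$$\mathbb E(\hat Z/Z)^2\le\prod_t\big(1+e^{\Delta_t}/M\big).$$

This is at most $1+\epsilon^2$ when $M\ge2d\epsilon^{-2}\max_te^{\Delta_t}$, which proves Theorem 3.1(i).

## 4 An extremal example

We need a problem in which the cost keeps rising although the hardest available constraint is always taken. The example has $J$ groups of constraints of geometrically decreasing sizes. Inserting a group moves a latent variable, which we call a *lever*, and this raises the thresholds of the later groups. Auxiliary constraints, called *stops*, limit how far each lever moves.

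### 4.1 Construction

Fix $0<\beta<\alpha(\lambda)/2$. Then $\beta<1/2$, and we can choose $\theta$ with

$$\frac{\beta}{1-\beta}<\theta<1-\sqrt\lambda.$$

For $\varepsilon>0$ put

$$r=1+\varepsilon,\quad\sigma=1-2\varepsilon,\quad\mu=\frac{1+3\varepsilon}{\sigma},\quad b=\theta\mu-4\varepsilon r,\quad p=r^{1-1/\beta}.$$

As $\varepsilon\to0$ we have $b\to\theta$ and $\varepsilon/(1-p)\to\beta/(1-\beta)$. We may therefore fix $\varepsilon\le1/10$ such that

$$\sigma-\theta>\sqrt\lambda,\qquad b>\frac{\varepsilon}{1-p}.\tag{3}$$

Given a constant $h$ and an integer $J$, let $\rho=\sqrt{1-\lambda}$ and

$$h_l=hr^l,\qquad n_l=\big\lceil J^2r^{(J-l)/\beta}\big\rceil,\qquad s_l=\frac{\sqrt J}{h_l\sqrt{n_l}}.$$

Since $\beta<1/2$, we have $n_lh_l^2\ge J^2h_J^2$, so that

$$s_lh_J\le J^{-1/2}\qquad(l\in1:J).\tag{4}$$

For $l\in1:J$ take independent variables $\zeta_l\sim\mathcal N(0,s_l^2)$, which are the levers, and $\eta_{l,i},\eta'_{l,k}\sim\mathcal N(0,1)$ for $i\in1:n_l$ and $k\in1:J^2$. Let $\bar\eta_l=n_l^{-1}\sum_i\eta_{l,i}$, with the conventions $\bar\eta_0=\mu h_0$ and $\zeta_0=1$. Define

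$$\begin{aligned}
T_l&=h_1+\varepsilon\sum_{j=1}^{l-1}h_j\zeta_j-bh_{l-1}\zeta_{l-1}-\varepsilon h_l\zeta_l,\\
U_{l,i}&=(\eta_{l,i}-\bar\eta_l)+\sigma\bar\eta_l-\theta\bar\eta_{l-1}-T_l,\\
V_{l,k}&=\sqrt\lambda\,\eta'_{l,k}+\rho\,(1-\zeta_l)/s_l .
\end{aligned}\tag{5}$$

Group $l$ consists of the constraints $U_{l,i}\ge0$. The stops of lever $l$ are the constraints $V_{l,k}\ge0$. Centering and scaling these variables gives a problem of the form (1).

### 4.2 Growth of the cost

**Proposition 4.1.** *There is a constant $h$ such that, for all large $J$, problem (5) belongs to $\mathcal P(d_J,\lambda,2h)$ with $d_J=O(J^2r^{J/\beta})$. Its hardest-first ordering has a step of cost greater than $h_J^2/2$, and every step up to the first such step has cost at least $8$.*

**Proof.** See Appendix C. $\square$

Since $h_J^2=h^2r^{2J}$, the largest cost is at least $d_J^{\,2\beta-o(1)}$.

**Remark 4.1.** Informally, the exponent arises as follows. Group $l$ pushes against its threshold with a total force $Y_l$, and these forces decay like $p^l$. Lever $l$ lowers the threshold of group $l+1$ by about $\theta h_l$ and raises all later thresholds by $\varepsilon h_l$. It stays against its stops if $\theta Y_{l+1}$ exceeds $\varepsilon\sum_{k>l}Y_k\approx Y_{l+1}\beta/(1-\beta)$. The term $-\theta\bar\eta_l$ restores the difficulty of group $l+1$, and brings the smallest eigenvalue down to no less than about $(1-\theta)^2$. The two requirements on $\theta$ are compatible exactly when $2\beta<\alpha(\lambda)$.

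## 5 From costs to particles

A large cost does not by itself defeat the sampler, because the weights could be tiny but nearly equal. We therefore make the expensive constraint depend on a direction that the particles cannot know in advance.

Let $\lambda<\lambda'<1$. Fix $\kappa\in(0,1/10]$ such that $\nu=\sqrt{1-2\kappa^2}\ge\sqrt{\lambda'}$ and $\sqrt{\lambda'}-\sqrt2\kappa\ge\sqrt\lambda$. Take an $n$-dimensional problem in $\mathcal P(n,\lambda',A)$, and put

$$D=\Delta(n\,|\,1:n-1),\qquad N=\lceil D\rceil.$$

Let $\xi_1,\dots,\xi_{2N},\eta$ be new independent standard Gaussians. For $\omega\in\{-1,1\}^N$ define

$$Q_j=\frac{\xi_{2j-1}-\xi_{2j}}{\sqrt2},\qquad R_\omega=\frac1{\sqrt N}\sum_{j=1}^N\omega_jQ_j,\qquad X_*=\kappa X_n+\kappa R_\omega+\nu\eta.$$

The *extended problem* has the following constraints, in this order:

$$\xi_1,\dots,\xi_{2N}\ge A+5,\qquad X_1\ge a_1,\ \dots,\ X_{n-1}\ge a_{n-1},\qquad X_*\ge\kappa a_n.\tag{6}$$

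**Proposition 5.1.** *(a) For every $\omega$, the extended problem is in $\mathcal P(n+2N,\lambda,A+5)$.*

*(b) Suppose that $1,\dots,n$ is the hardest-first order of the original problem and that all its costs are at least $8$. Then (6) is the hardest-first order for every $\omega$.*

*(c) There are $c,D_0>0$, depending only on $\lambda',\kappa,A$, with the following property. If $D\ge D_0$, then for every online sampler with $M\le e^{cD}$, run in the order (6), there is an $\omega$ such that*

$$\mathbb P(\hat Z\le e^{-cD}Z)\ge1-e^{-cD}.$$

**Proof.** See Appendix D. $\square$

**Proof of Theorem 3.1(ii).** By continuity of $\alpha(\cdot)$, choose $\lambda'>\lambda$ and $\beta$ with $\alpha'<2\beta<\alpha(\lambda')$. Apply Proposition 4.1 with $\lambda'$ and the largest $J$ for which the dimension is at most $d/2$. Relabel the variables in hardest-first order, and discard those that follow the first step of cost greater than $h_J^2/2$.

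The last cost now satisfies $D\ge d^{2\beta-o(1)}$, and $D=o(d)$ by Proposition 3.2. For large $d$ the extended problem therefore has dimension at most $d$, and $cD\ge d^{\alpha'}$. Proposition 5.1 concludes the proof. $\square$

## 6 Extension to the plug-in ordering

On $\mathcal P(d,\lambda,A)$ every ordering satisfies $\max_t\Delta_t\le-\log Z=O(d)$. To see this, write $X=X'+\sqrt\lambda\,G$ with $G$ standard and independent of $X'$. Jensen's inequality gives

$$-\log Z\le-\sum_i\mathbb E\log\Phi\big((X_i'-a_i)/\sqrt\lambda\big)=O(d).$$

So $e^{O(d)}$ particles suffice with ideal moves. In the worst case the plug-in ordering does not improve on this.

**Proposition 6.1.** *For every $\lambda\in(0,1)$ there is $c>0$ such that the following holds for all large $d$. For every online sampler with $M\le e^{cd}$, run in the plug-in order, there is a problem in $\mathcal P(d,\lambda,6)$ on which $\mathbb P(\hat Z\le e^{-cd}Z)\ge1-e^{-cd}$.*

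**Proof.** Fix $\lambda'$ and $\kappa$ as in Section 5. Take independent standard Gaussians $F_j,F'_j,G_j$ for $j\in1:m$, and one more, $G_0$. Put

$$H_j=\varrho F_j+\sqrt{1-\varrho^2}\,G_j,\qquad X_n=\sqrt{1-\varrho^2}\,G_0-\frac{\varrho}{\sqrt{2m}}\sum_j(F_j-F'_j).$$

List the variables as $F_1,F'_1,\dots,F_m,F'_m$ with threshold $1$, then $H_1,\dots,H_m$ with threshold $0$, then $X_n$ with threshold $-2/\kappa$. Their Cholesky factor has singular values at least $\sqrt{1-\varrho^2}-2\varrho$. Fix $\varrho\in(0,1/4]$ so that this is at least $\sqrt{\lambda'}$.

Condition on the first $n-1$ constraints. The law of $F_j$ is then that of $F'_j$ reweighted by a strictly increasing function, so $F_j-F'_j$ has a positive mean that does not depend on $m$. The deficit of $X_n$ is thus of order $\sqrt m$, and Lemma A.1(b) gives $D\asymp m$.

Now form the extended problem with $A=1$. The plug-in probabilities are $\Phi(-6)$ for the $\xi$'s, $\Phi(-1)$ for the $F$'s and $F'$'s, and between $1/2$ and $\Phi(1)$ for the $H$'s. Along the order (6), the plug-in values cancel within each completed pair $(\xi_{2j-1},\xi_{2j})$ or $(F_j,F'_j)$. The plug-in mean of $X_*$ therefore stays in $(-1,1)$. Its threshold is $-2$, so its plug-in probability always exceeds $\Phi(1)$.

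Hence (6) is the plug-in order for every $\omega$. The dimension is of order $m$, and Proposition 5.1(a) and (c) apply. $\square$

## 7 Conclusion

When $\Sigma\succeq\lambda I$ and the thresholds are bounded above, an exact hardest-first ordering with ideal moves needs only subexponentially many particles, which the plug-in ordering cannot guarantee. The gain stops at the exponent $\alpha(\lambda)$, which is positive for every $\lambda<1$. Better moves within an online sampler cannot lower it.

The lower bound does not cover methods that use future constraints, such as minimax tilting, or that split a constraint into several steps. The example uses very negative thresholds for the stops, and its largest eigenvalue is unbounded. We do not know the exact exponent for centered orthants or for bounded condition number.

## A Truncated Gaussians

We use two classical results. Marginals of log-concave functions are log-concave [Prékopa, 1973]. Conditioning a Gaussian vector on a convex set does not increase the variance of any linear functional [Brascamp and Lieb, 1976].

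Below, all variables are jointly Gaussian but need not be centered. The constraints are $U_i\ge0$ for $i\in S$, with $U_S$ nondegenerate. The function $w\mapsto\log\mathbb P(U_S+w\ge0)$ is smooth and concave. Its gradient $y$ at $0$ has positive entries, which we call the *multipliers* of $S$. By concavity,

$$\mathbb P(U_S+w\ge0)\le e^{\langle y,w\rangle}\,\mathbb P(U_S\ge0)\quad\text{for all }w.\tag{7}$$

**Lemma A.1.** *Let $U$ have unconditional variance $\tau^2$.*

*(a) For all real $x$, $\mathbb E_Se^{x(U-\mathbb E_SU)}\le e^{x^2\tau^2/2}$. If $\pi_S(B)=e^{-\Delta}$, then $|\mathbb E_S[U|B]-\mathbb E_SU|\le\tau\sqrt{2\Delta}$.*

*(b) Suppose $\operatorname{Var}(U|U_S)\ge\nu^2>0$. The constraint $U\ge0$, with deficit $v=-\mathbb E_SU$ and cost $\Delta$, satisfies*

$$v/\tau\le\sqrt{2\Delta}\le(v_++3\tau)/\nu.$$

*(c) $\mathbb E_SU=\mathbb EU+\sum_{i\in S}y_i\operatorname{Cov}(U,U_i)$. Moreover $0\le\mathbb E_SU_i\le1/y_i$ for $i\in S$.*

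**Proof.** (a) An exponential tilt of $\pi_S$ is a Gaussian law with the same covariance, conditioned on the same set. The log-Laplace transform of $U$ under $\pi_S$ therefore has second derivative at most $\tau^2$. By Jensen's inequality, $x(\mathbb E_S[U|B]-\mathbb E_SU)\le\Delta+x^2\tau^2/2$. Optimize over $x$.

(b) The first inequality is (a) with $B=\{U\ge0\}$. For the second, we may assume $\operatorname{Var}(U|U_S)=\nu^2$. Let $R=\mathbb E[U|U_S]$, which under $\pi_S$ has mean $-v$ and variance at most $\tau^2$. For $x\ge0$, integrating the density over $[x,x+1]$ gives $-\log\Phi(-x)\le(x+2)^2/2$. Jensen's and Minkowski's inequalities then yield

$$2\Delta=-2\log\mathbb E_S\Phi(R/\nu)\le\mathbb E_S\big((-R/\nu)_++2\big)^2\le\big((v_++\tau)/\nu+2\big)^2.$$

Finally, $\nu\le\tau$.

(c) The first formula is due to Tallis [1961]. It follows by differentiating at $x=0$ the identity

$$\mathbb E[e^{xU};U_S\ge0]=\mathbb Ee^{xU}\cdot\mathbb P\big(U_S+x\operatorname{Cov}(U_S,U)\ge0\big).$$

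By (7), $\pi_S(U_i\ge x)\le e^{-y_ix}$ for $x\ge0$. Integrating gives the second claim. $\square$

## B Proof of Proposition 3.2

Discard the variables that follow the most expensive step. The remaining $n\le d$ variables are still in hardest-first order. Label them backwards, so that variable $k$ is inserted when $k$ variables remain, and put

$$x_k=\sqrt{2\Delta(k\,|\,k+1:n)}.$$

Then $x_1=\max_kx_k$, and $x_n\le A+3$ by Lemma A.1(b). Let $y_1,\dots,y_n$ be the multipliers of the full set of $n$ constraints $X_i-a_i\ge0$. Put $Y_k=y_1+\dots+y_k$ and $L=\sqrt{2\log(4d)}$.

**Step 1: an inequality between costs and multipliers.** We show that for every $k$,

$$\sum_{i\le k}(x_i^2+\lambda y_i^2)\le2(x_k+2L)Y_k+2\log2.\tag{8}$$

Let $T=1:k$ and $S=k+1:n$. Since $\Sigma\succeq\lambda I$, we can write $X_T=X'_T+\sqrt\lambda\,G$, where $G$ is standard Gaussian and independent of $(X'_T,X_S)$. The ordering and Lemma A.1(b) give $v(i|S)\le x_k$ for all $i\in T$. By Lemma A.1(a) and a union bound, the event

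$$B=\{X_i\ge a_i-x_k-L\text{ and }G_i\le L\text{ for all }i\in T\}$$

satisfies $\pi_S(B)\ge1-2ke^{-L^2/2}\ge1/2$.

Put $w_i=x_k+L-\lambda y_i$ for $i\in T$. Translating $G$ by $\sqrt\lambda\,y_T$ gives

$$\pi_S(X_T+w\ge a_T)\ge\mathbb E_S\Big[\mathbf 1_B\,e^{-\sqrt\lambda\langle y_T,G\rangle-\lambda|y_T|^2/2}\Big]\ge\tfrac12e^{-LY_k-\lambda|y_T|^2/2}.$$

On the other hand, (7) for the full set of constraints gives

$$\pi_S(X_T+w\ge a_T)\le\exp\Big(-\tfrac12\sum_{i\le k}x_i^2+(x_k+L)Y_k-\lambda|y_T|^2\Big).$$

Comparing the two bounds proves (8).

**Step 2: removing the error terms.** Let $K=(2L+1)/(1-\sqrt\lambda)$. If $x_1\le K$ we are done, so assume $x_1>K>5$. For $k=1$, (8) gives $x_1^2\le4x_1y_1+2\log2$, hence $y_1\ge x_1/5\ge1$. The right side of (8) is therefore at most $2(x_k+2L+1)Y_k$.

Put $\tilde x_k=x_k+K\le2x_1$ and $P_k=\sum_{i\le k}\tilde x_iy_i$. Using $x_i^2+\lambda y_i^2\ge2\sqrt\lambda\,x_iy_i$ and $2L+1+\sqrt\lambda K=K$, we obtain

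$$\sqrt\lambda\,P_k\le\tilde x_kY_k.\tag{9}$$

Dropping the $x_i^2$ in (8) gives

$$\sum_{i\le k}y_i^2\le\frac2\lambda\tilde x_kY_k\le C_0\,y_1Y_k,\qquad C_0=\frac{20}\lambda.\tag{10}$$

**Step 3: integration.** For $k\ge2$ let $q_k=y_k/Y_k$. By (9),

$$\log\frac{P_k}{P_{k-1}}\ge\frac{\tilde x_ky_k}{P_k}\ge\sqrt\lambda\,q_k,\qquad\text{while}\qquad\log\frac{Y_k}{Y_{k-1}}\le q_k+\frac{q_k^2}{1-q_k}.$$

By (10) and $y_1\le Y_{k-1}$ we have $q_k^2\le C_0(1-q_k)$, so $1/(1-q_k)\le4C_0$. Also by (10), the indices with $2^jy_1\le Y_k<2^{j+1}y_1$ contribute at most $C_02^{1-j}$ to $\sum_kq_k^2$. Hence $\sum_kq_k^2\le4C_0$. Summing over $k$ gives

$$P_n/P_1\ge c\,(Y_n/y_1)^{\sqrt\lambda},\qquad c=c(\lambda)>0.$$

With (9) for $k=n$, this yields

$$\tilde x_n\ge c\sqrt\lambda\,x_1\,(Y_n/y_1)^{\sqrt\lambda-1}.$$

By Cauchy–Schwarz and (10), $Y_n\le2d\tilde x_n/\lambda$, so $Y_n/y_1\le10d\tilde x_n/(\lambda x_1)$. Therefore

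$$(x_1/\tilde x_n)^{2-\sqrt\lambda}\le C(\lambda)\,d^{1-\sqrt\lambda}.$$

Since $\max_t\Delta_t=x_1^2/2$ and $\tilde x_n\le A+3+K$, the proposition follows. $\square$

## C Proof of Proposition 4.1

Constants in $O(\cdot)$ depend only on $\lambda,\beta,\theta,\varepsilon$. We first choose a small $\delta>0$, then $h\ge\max(\delta^{-1/2},8/\varepsilon)$, and finally take $J$ large.

### C.1 The problem is in the class

The variable $\eta_{l,i}-\bar\eta_l$ has variance $1-1/n_l$. It is independent of the rest of $U_{l,i}$, whose variance is $O(1/n_l+\sum_jh_j^2s_j^2)=O(1/J)$. So $\operatorname{Var}U_{l,i}=1+O(1/J)$, while $\operatorname{Var}V_{l,k}=1$.

We have $\mathbb EU_{1,i}=-(1+4\varepsilon)h_1$, $\mathbb EU_{l,i}=-h_1$ for $l\ge2$, and $\mathbb EV_{l,k}>0$. The standardized thresholds are thus at most $2h$.

Consider the linear map from $\eta$ to $U$. It is the identity on vectors with zero group means. On the orthonormal basis of normalized group indicators, it is $\sigma I$ minus $\theta$ times a shift with weights $\sqrt{n_l/n_{l-1}}\le1$. Its singular values are therefore at least $\sigma-\theta$.

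The levers add a positive semidefinite term to the covariance, so

$$\operatorname{Cov}\big((U,V)\big)\succeq\operatorname{diag}\big((\sigma-\theta)^2I,\ \lambda I\big).$$

By (3), the correlation matrix is $\succeq\lambda I$ for large $J$. The dimension is $\sum_ln_l+J^3=O(J^2r^{J/\beta})$.

### C.2 The induction

Call a set $S$ of constraints a *$t$-state* if it consists of all groups before $t$, a fraction $\phi\in[0,1]$ of group $t$, and any set of stops of the levers $1,\dots,t$. Put $z_j=\mathbb E_S\zeta_j$. By independence, $z_j=0$ for $j>t$. Call the state *$\delta$-regular* if

$$|z_j-1|\le\delta\quad(j<t),\qquad-\delta\le z_t\le1+\delta.$$

**Lemma C.1.** *Let $S$ be a $2\delta$-regular $t$-state in which every remaining constraint has cost at most $h_J^2/2$.*

*(a) $S$ is $\delta$-regular, and $z_t\ge1-\delta$ if $\phi=1$.*

*(b) If $\phi<1$, the remaining constraints of group $t$ cost more than $h_t^2/2$. They also cost more than every constraint of a later group and every stop of a later lever.*

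We first deduce the proposition. The empty set is a $2\delta$-regular $1$-state. Suppose that the ordering has reached a $2\delta$-regular $t$-state with $t<J$, and that its next step costs at most $h_J^2/2$. Then all remaining constraints cost at most $h_J^2/2$, and the lemma applies.

By (a), the state is $\delta$-regular. If $\phi=1$, it is also a $\delta$-regular $(t+1)$-state with $\phi=0$, and we increase $t$ by one. Part (b) now shows that $t<J$, that the step costs at least $h^2/2\ge8$, and that it leads to another $t$-state. By Lemma A.1(a) and (4), the step changes each $z_j$ by at most $s_jh_J\le\delta$. The new state is therefore $2\delta$-regular.

So group $J$ is never entered as long as all costs are at most $h_J^2/2$. Since it must eventually be inserted, some step costs more. This proves Proposition 4.1.

### C.3 Proof of Lemma C.1

**Step 1: equations for the means.** By symmetry, the inserted constraints of group $l$ share one multiplier $y_l$. Let $Y_l$ be the sum of their multipliers, so that $Y_l=0$ for $l>t$. Let $k_j\le J^2$ be the number of inserted stops of lever $j$, and $w_j$ their common multiplier. Put $u_l=\mathbb E_S\bar\eta_l$ and $\tau_l=\mathbb E_ST_l$. For $l,j\ge1$, Lemma A.1(c) gives

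$$n_lu_l=\sigma Y_l-\theta Y_{l+1},\tag{11}$$

$$\mathbb E_SU_{l,i}=y_l\mathbf 1\{(l,i)\in S\}-Y_l/n_l+\sigma u_l-\theta u_{l-1}-\tau_l,\tag{12}$$

$$z_j=s_j^2f_j-\rho s_jk_jw_j,\qquad f_j=h_j\Big(\varepsilon Y_j+bY_{j+1}-\varepsilon\sum_{l>j}Y_l\Big).\tag{13}$$

For an inserted stop it gives

$$0\le\lambda w_j+\rho(1-z_j)/s_j\le1/w_j.\tag{14}$$

**Step 2: two bounds on a lever.** Suppose $z_j<1-\delta$ and $k_j>0$. Then (14) gives $w_j\le s_j/(\rho\delta)$, and by (4), $\rho s_jk_jw_j\le J/(\delta h_J^2)\le\delta$. In all cases, therefore,

$$z_j\ge\min(1-\delta,\ s_j^2f_j-\delta).\tag{15}$$

In the other direction,

$$s_j^2f_j\le O(J)\quad\Longrightarrow\quad z_j\le1+\delta.\tag{16}$$

Indeed, if some stop of lever $j$ remains, its deficit $\rho(z_j-1)/s_j$ is at most $h_J$ by Lemma A.1(b). Then (4) gives $z_j-1\le O(J^{-1/2})$. If all $J^2$ stops are inserted and $z_j>1$, then (13) and (14) give $\rho^2J^2(z_j-1)/\lambda\le s_j^2f_j$. Then $z_j-1=O(1/J)$.

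**Step 3: the completed groups.** Let $1\le l<t$. We have $h_1+\varepsilon\sum_{j=1}^{l-1}h_j=h_l$ and $bh_{l-1}=\theta\mu h_{l-1}-4\varepsilon h_l$. Regularity thus gives

$$\tau_l=\sigma\mu h_l-\theta\mu h_{l-1}+O(\delta h_l).$$

Let $e_l=\mathbb E_SU_{l,i}\in[0,1/y_l]$. Equation (12) becomes

$$\sigma\Big(\frac{u_l}{h_l}-\mu\Big)=\frac\theta r\Big(\frac{u_{l-1}}{h_{l-1}}-\mu\Big)+\frac{e_l}{h_l}+O(\delta),\qquad u_0=\mu h_0.$$

Since $\theta<\sigma$ and $e_l\ge0$, we get $u_l\ge(\mu-O(\delta))h_l\ge h_l$. Then (11) gives $y_l\ge h_l$, so $e_l/h_l\le h^{-2}\le\delta$. Using the recursion again,

$$u_l=(\mu+O(\delta))h_l\qquad(0\le l<t).\tag{17}$$

**Step 4: the current group.** By (17) and regularity,

$$g:=\theta u_{t-1}+\tau_t=(1+4\varepsilon-\varepsilon z_t+O(\delta))h_t\ge(1+3\varepsilon-O(\delta))h_t.\tag{18}$$

By (11), $u_t=\sigma Y_t/n_t\ge0$. Put

$$v=g+(1/\sigma-\sigma)u_t.$$

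By (12), a remaining constraint of group $t$ has deficit $v$, and an inserted one has mean $y_t-v$. If $\phi>0$, Lemma A.1(c) therefore gives $h_t\le v\le y_t\le v+\delta h_t$. Since $u_t/\sigma=\phi y_t\le y_t$, we obtain

$$\sigma u_t\le g+\delta h_t.$$

This also holds when $\phi=0$.

Next, $s_t^2f_t=\varepsilon Ju_t/(\sigma h_t)\ge0$. By (15) we have $z_t\ge-\delta$, and

$$u_t\le\delta h_t\qquad\text{or}\qquad z_t\ge1-\delta.\tag{19}$$

If $\phi=1$, then $u_t=\sigma y_t\ge\sigma h_t$, so the second alternative holds. Under the second alternative, $g=(\sigma\mu+O(\delta))h_t$. In both cases,

$$0\le u_t\le(\mu+O(\delta))h_t.\tag{20}$$

**Step 5: proof of (a).** By (17) and (20), $n_{l+1}u_{l+1}\le p'n_lu_l$ for all $l\ge1$, where $p'=p+O(\delta)<1$ and terms beyond $t$ are zero. Solving (11) gives

$$Y_l=\sigma^{-1}\sum_{k\ge0}(\theta/\sigma)^k\,n_{l+k}u_{l+k}.$$

Hence $Y_{l+1}\le p'Y_l$ and $Y_l=O(n_lh_l)$. The second bound gives $s_j^2f_j\le O(J)$, so $z_j\le1+\delta$ for $j\le t$ by (16).

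For $j<t$ and small $\delta$, the first bound and (3) give

$$f_j\ge h_j\Big(\varepsilon Y_j+\Big(b-\frac{\varepsilon}{1-p'}\Big)Y_{j+1}\Big)\ge\varepsilon n_jh_j^2.$$

Thus $s_j^2f_j\ge\varepsilon J$, and $z_j\ge1-\delta$ by (15). With Step 4, this proves (a).

**Step 6: proof of (b).** By (12), the groups $l\ge t+2$ have deficit $(1+\varepsilon z_t+O(\delta))h_t$. By (18), this is at most $v-\varepsilon h_t$. Group $t+1$ has deficit

$$v'=\theta u_t+\big(1+(\varepsilon-b)z_t+O(\delta)\big)h_t.$$

If $u_t\le\delta h_t$, then $v'\le(1+O(\delta))h_t\le v-\varepsilon h_t$, because $b>\varepsilon$. Otherwise $z_t=1+O(\delta)$ by (19), and

$$\frac{v-v'}{h_t}=2\varepsilon+b+\Big(\frac1\sigma-\sigma-\theta\Big)\frac{u_t}{h_t}+O(\delta).$$

The main term is affine in $u_t/h_t$, so by (20) it suffices to evaluate it at $0$ and at $\mu$. At $0$ it exceeds $2\varepsilon$. At $\mu$ it equals

$$2\varepsilon-4\varepsilon(1+\varepsilon)+(1+3\varepsilon)(\sigma^{-2}-1)\ge2\varepsilon,$$

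since $\sigma^{-2}-1\ge4\varepsilon$. Every later group therefore has deficit at most $v-\varepsilon h_t$, where $(1+2\varepsilon)h_t\le v=O(h_t)$.

We now convert deficits into costs with Lemma A.1(b). In group $t$,

$$\sqrt{2\Delta}\ge v\,(1-O(1/J))>h_t.$$

In a later group $l$, the variable $\eta_{l,i}-\bar\eta_l$ is independent of the constraints in $S$ and of the rest of $U_{l,i}$, taken jointly. The conditional variance is thus at least $1-1/n_l$, and

$$\sqrt{2\Delta}\le(v-\varepsilon h_t+4)(1+O(1/J)).$$

Since $\varepsilon h_t\ge8$, this is smaller than the previous lower bound for large $J$. Finally, a stop of a later lever is independent of $S$ and costs at most $\log2$. $\square$

## D Proof of Proposition 5.1

**(a)** The variable $X_*$ has variance $1$. For a unit vector $(u,u_*)$, the variable $\langle u,(\xi,X_{<n})\rangle+u_*\nu\eta$ has standard deviation at least $\sqrt{\lambda'}$. Adding $u_*\kappa(X_n+R_\omega)$ changes the standard deviation by at most $\sqrt2\kappa$, so it remains at least $\sqrt\lambda$.

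**(b)** While the $\xi$'s are being inserted, each remaining one has $\sqrt{2\Delta}\ge A+5$ and is harder than every $X_i$. At most one pair is incomplete, so $|\mathbb E_SR_\omega|\le A+6$. By Lemma A.1(b), the constraint on $X_*$ has

$$\sqrt{2\Delta}\le\big(\kappa(2A+6)+3\big)/\nu<A+5.$$

Afterwards $\mathbb E_SR_\omega=0$, and the $X_i$ have the same costs as in the original problem. Suppose that the next one has $\sqrt{2\Delta}=x\ge4$. The original order is hardest-first, so $X_n$ has deficit at most $x$. Then $X_*$ has deficit at most $\kappa x$, and its cost satisfies $\sqrt{2\Delta}\le(\kappa x+3)/\nu<x$.

**(c)** Let $\pi$ denote conditioning on all constraints in (6) but the last, and $\pi^*$ conditioning on all of them. We find a set that carries almost all of $\pi^*$, and then show that the particles miss it. Throughout, $D$ is large.

*Step 1: the last constraint.* It reads $Y\le\kappa R_\omega$, where $Y=\kappa(a_n-X_n)-\nu\eta$. Under $\pi$, the variable $Y$ is log-concave and independent of $\xi$. Its mean is $\bar v=\kappa\,v(n\,|\,1:n-1)$, and Lemma A.1(b) gives

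$$\kappa(\sqrt{2\lambda'D}-3)\le\bar v\le\kappa\sqrt{2D}.$$

Let $F(x)=\pi(Y\le x)$. Lemma A.1(a) gives $F(\bar v/2)\le e^{-\bar v^2/8}$ and $F(2\bar v)\ge1/2$. Since $\log F$ is concave,

$$(\log F)'\ge\bar v/20\quad\text{on }(-\infty,\bar v/2].\tag{21}$$

*Step 2: $R_\omega$ is large under $\pi^*$.* Under $\pi$ the $Q_j$ are independent and identically distributed, symmetric, nondegenerate and sub-Gaussian. By the Paley–Zygmund inequality, there is $\gamma=\gamma(A)\in(0,1)$ such that $\pi(Q_1+\dots+Q_k\ge\gamma\sqrt k)\ge\gamma$ for every $k$.

For $K\in1:N$, split $1:N$ into $K$ blocks of size at least $N/(2K)$. This gives

$$\pi(R_\omega\ge x)\ge\gamma^K,\qquad x=\gamma\sqrt{K/2}.$$

Take $K=\lfloor c_1\bar v^2\rfloor$ with a small constant $c_1\in(0,1)$. Then $K\asymp D$, $K\le N$ and $\kappa x\le\bar v/2$. By (21),

$$\pi^*(R_\omega\le x/2)\le\frac{F(\kappa x/2)}{\gamma^KF(\kappa x)}\le\exp\Big(K\log\frac1\gamma-\frac{\kappa\bar vx}{40}\Big)\le e^{-K}.$$

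The last inequality holds for small $c_1$, because $\bar vx\ge\gamma K/\sqrt{2c_1}$.

*Step 3: the norm of $Q$.* By a Chernoff bound, there is $B=B(A)$ with $\pi(|Q|^2>BN)\le e^{-2N}$. By Lemma A.1(b), the last constraint costs at most $(\bar v+3)^2/(2\nu^2)\le N$. Hence $\pi^*(|Q|^2>BN)\le e^{-N}$.

It follows that, for some constant $c_2>0$, the set

$$E_\omega=\{R_\omega>x/2,\ |Q|^2\le BN\}$$

satisfies $\pi^*(E_\omega^c)\le2e^{-c_2D}$. Decreasing $c_2$, we may also assume $x^2/(8B)\ge c_2D$.

*Step 4: averaging over the signs.* Draw $\omega$ uniformly. It enters only the last row of the correlation matrix, so the particles of an online sampler are independent of it. By Hoeffding's inequality, any fixed point lies in $E_\omega$ with probability at most $e^{-x^2/(8B)}$. The probability that some particle lies in $E_\omega$ is therefore at most $Me^{-c_2D}$.

For each $\omega$, (2) shows that the particles outside $E_\omega$ contribute $Z\pi^*(E_\omega^c)$ to $\hat Z$ in expectation. Take $c=c_2/3$. By Markov's inequality, on average over $\omega$,

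$$\mathbb P(\hat Z>e^{-cD}Z)\le Me^{-c_2D}+2e^{-(c_2-c)D}\le3e^{-2cD}\le e^{-cD}.$$

Some $\omega$ therefore satisfies the same bound. $\square$
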